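# A characterization of knapsacks with a given max-flow–min-cut ratio

Claude

*Autonomous unpublished manuscript*

Laurent and Sassano proved that the minimal covers of a 0–1 knapsack have the max-flow–min-cut property for all right-hand sides exactly when the weights are weakly superincreasing. For an arbitrary sequence of positive integer weights we determine the worst ratio of minimum cut to maximum integer flow over all right-hand sides and capacities. It is the least $k$ such that any $k$ consecutive items, in nonincreasing order of weight, weigh at least as much as all later items together. We also give a closed formula, correct within an additive 2, for the worst integrality gap of the minimal cover relaxation. If each item weighs at least as much as the next two together, we determine the excess of this gap over 1 within a factor $7/4$.

*integer programming; knapsack; clutters; integrality gap*

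## 1. Introduction

Let $a_1\ge\dots\ge a_n$ and $b$ be positive integers. A *cover* of the inequality $ax\le b$ is a set of items of total weight greater than $b$, and $K_{a,b}$ denotes the family of minimal covers. By a result of Balas and Jeroslow [1], the 0–1 knapsack problem can be rewritten as the set covering problem over $K_{a,b}$. Laurent and Sassano [9] found the sequences $a$ for which this formulation is exact for every $b$, both as a linear program and in the stronger sense that it has an integer dual optimum.

Their theorem has been developed in several ways (see the survey [8]). Gupte [7] extended its sufficiency part to bounded integer variables. Del Pia, Linderoth and Zhu [4] gave further inequalities for the case in which minimal covers do not suffice. It is also known that the covering formulation has an unbounded integrality gap in the worst case, whereas the stronger knapsack cover inequalities have gap at most 2 (see [3,5]). These results do not say how far a *given* sequence is from the max-flow–min-cut property. That is the question studied here. We begin with the terminology.

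A *clutter* $\mathscr L$ is a family of subsets of a finite set $E$, none containing another. It is *nontrivial* if it is neither $\emptyset$ nor $\{\emptyset\}$. A set is *dependent* if it contains a member, and *independent* otherwise. A *transversal* is a set meeting every member, that is, the complement of an independent set. A nontrivial clutter is *intersecting* if it has no two disjoint members.

For disjoint $D,S\subseteq E$, the *minor* $\mathscr L\setminus D/S$, obtained by deleting $D$ and contracting $S$, is the clutter on $E-(D\cup S)$ in which $X$ is dependent when $X\cup S$ is dependent in $\mathscr L$. The nontrivial minors of $K_{a,b}$ are the clutters of minimal covers of the remaining items with right-hand side $b-a(S)$. Here and below $a(S)=\sum_{i\in S}a_i$, and $[i,j]$ is the set of integers from $i$ to $j$.

Let $\mathscr L$ be nontrivial, with member–element incidence matrix $M$. For a vector $w\in\mathbf Z_+^E$ of *capacities*, the minimum cut and the maximum integer flow are

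$$\tau(\mathscr L,w)=\min\{wx: Mx\ge 1,\ x\ge0\text{ integer}\},$$

$$\nu(\mathscr L,w)=\max\{1y: yM\le w,\ y\ge0\text{ integer}\}.$$

Let $\tau^*(\mathscr L,w)$ be the common value of the two linear relaxations. We define

- $\gamma(\mathscr L)$ as the least $c\ge1$ such that $\tau\le c\,\nu$ for all $w$;
- $\gamma^*(\mathscr L)$ as the least $c\ge1$ such that $\tau\le c\,\tau^*$ for all $w$.

Both are set to 1 for trivial clutters. Thus $\gamma^*\le\gamma$, the clutter is *Mengerian* when $\gamma=1$, and it has the *weak max-flow–min-cut (MFMC) property* when $\gamma^*=1$. Neither number increases on passing to a minor, as one sees by giving capacity 0 to deleted elements and a large capacity to contracted ones. We put

$$\gamma(a)=\max_b\gamma(K_{a,b}),\qquad \gamma^*(a)=\max_b\gamma^*(K_{a,b}).$$

For $q\ge2$, let $J_q$ be the clutter with members $\{1,\dots,q\}$ and $\{0,i\}$, $1\le i\le q$. The following was derived in [9] from a theorem of Seymour [11].

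**Theorem 1.1** [9]. *The following are equivalent: no $K_{a,b}$ has a $J_q$ minor; $a_t\ge a_{t+1}+\dots+a_n$ for all $t<n$; $\gamma^*(a)=1$; $\gamma(a)=1$.*

We call $a$ *$k$-superincreasing* if

$$a_{t-k+1}+\dots+a_t\ \ge\ a_{t+1}+\dots+a_n\qquad\text{for } k\le t<n,\tag{1.1}$$

and we write $k(a)$ for the least such $k\ge1$. The sequences of Theorem 1.1 are those with $k(a)=1$. We need two more parameters. The first is

$$\rho(a)=\max_{1\le s\le n}\frac{(a_s+\dots+a_n)^2}{4\,(a_s^2+\dots+a_n^2)}.$$

The second, $q(a)$, is the least $q$ such that $a_t<a_{t+1}+\dots+a_{t+q}$ for some $t\le n-q$. We set $q(a)=\infty$ if there is no such $q$.

In Section 2 we prove that every sequence satisfies

$$\gamma(a)=k(a).$$

In Section 3 we prove that every sequence satisfies $\rho(a)\le\gamma^*(a)\le\rho(a)+2$, and that

$$\frac{q^2}{q^2-q+1}\le\gamma^*(a)\le\frac q{q-1}\qquad\text{whenever } 3\le q=q(a)<\infty .$$

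Theorem 1.1 is the case $k(a)=1$ of these results, and our proofs use neither it nor Seymour's theorem. We also treat a single right-hand side. There we determine $\gamma$ within an additive unit and $\gamma^*$ within a factor 5 in terms of minors, and we observe that both are NP-hard to approximate.

## 2. Knapsack clutters with max-flow–min-cut ratio at most $k$

Let the ground set be linearly ordered. A set $X$ *dominates* $Y$ if there is an injection $f:Y\to X$ with $f(i)\le i$ for all $i$. As in [9], a *shift clutter* is one in which every set dominating a dependent set is dependent. The clutters $K_{a,b}$ are shift clutters, and minors of shift clutters are shift clutters in the induced order.

An *inversion* is a triple $(S,P,Q)$ of pairwise disjoint sets such that

- every element of $P$ precedes every element of $Q$, and
- $S\cup P$ is independent, while $S\cup Q$ is dependent.

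Its *size* is $|P|$, which may be 0. Necessarily $|Q|>|P|$, since otherwise $S\cup P$ would dominate $S\cup Q$. Removing elements from $P$ gives inversions of every smaller size. For a nontrivial shift clutter, let $\beta(\mathscr L)$ be one more than the largest size of an inversion.

**Fact 2.1.** *Let $\mathscr L$ be a nontrivial shift clutter.*

(a) *If the first $p$ elements form an independent set, every member has more than $p$ elements. If the elements after the first $p$ form a dependent set, every transversal has more than $p$ elements.*

(b) *If $(S,P,Q)$ is an inversion, then all members and all transversals of the minor on $P\cup Q$ obtained by contracting $S$ and deleting the rest have more than $|P|$ elements.*

(c) *$\beta(\mathscr L)$ is the largest $r$ for which some nontrivial minor has all its members and all its transversals of size at least $r$. In particular, $\beta$ does not increase on passing to a minor.*

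**Proof.** The first $p$ elements dominate every set of at most $p$ elements. The complement of any such set dominates the set of elements after the first $p$. This gives (a), and (b) follows. For the remaining half of (c), take such a minor, with contracted set $S$. Let $P$ consist of its first $r-1$ elements and $Q$ of the others. Then $(S,P,Q)$ is an inversion. □

Our upper bounds use the familiar principle behind local-ratio and primal–dual algorithms [2,6]: it suffices to find a constraint that no minimal solution meets too often. We state it in the form we need.

**Lemma 2.2.** *Let $\mathscr L$ be a nontrivial clutter and let $c\ge1$. Suppose that every nontrivial clutter $\mathscr L\setminus Z$ has a random dependent set $C$ such that $\mathbf E|C\cap B|\le c$ for each of its minimal transversals $B$. Then $\gamma^*(\mathscr L)\le c$. If $C$ can always be taken deterministic, then $\gamma(\mathscr L)\le c$.*

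**Proof.** By shrinking $C$ we may assume that it is always a member. We show that for each real $w\ge0$ there are a transversal and a vector $y\ge0$ with $yM\le w$ such that the transversal has capacity at most $c\,(1y)$. The proof is by induction on the size of the support of $w$.

Let $Z=\{i:w_i=0\}$. If $Z$ is a transversal, take $y=0$. Otherwise let $C$ be the random member of $\mathscr L\setminus Z$, and put

$$\pi_i=\Pr(i\in C),\qquad \varepsilon=\min\{w_i/\pi_i:\pi_i>0\},\qquad w'=w-\varepsilon\pi .$$

The vector $w'$ is nonnegative and has smaller support than $w$. Induction gives a transversal $B'$ and a vector $y'$ for $w'$. Choose a minimal transversal $B$ of $\mathscr L\setminus Z$ inside $B'-Z$. Then $B\cup Z$ is a transversal of $\mathscr L$, and

$$w(B\cup Z)=w'(B)+\varepsilon\,\pi(B)\le c\,(1y'+\varepsilon).$$

Let $y$ be $y'$ plus $\varepsilon$ times the distribution of $C$. If $w$ is integer and $C$ is always deterministic, then $\varepsilon$, $w'$ and $y$ are integer. □

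**Lemma 2.3.** *Every nontrivial shift clutter satisfies $\gamma(\mathscr L)\le\beta(\mathscr L)$.*

**Proof.** By Lemma 2.2 and Fact 2.1(c), it is enough to find, in any nontrivial shift clutter on $[1,n]$, a dependent set meeting each minimal transversal in at most $\beta$ elements.

Let $C=[1,z]$ be the shortest dependent initial segment. All its proper subsets are dominated by $[1,z-1]$, so they are independent. Let $B$ be a minimal transversal and let $j$ be the last element of $B\cap C$. Put

$$S=C-B,\qquad P=(B\cap C)-\{j\},\qquad Q=\{j\}\cup([z+1,n]-B).$$

The set $S\cup P=C-\{j\}$ is independent. The set $S\cup Q$ is the complement of $B-\{j\}$, so it is dependent by the minimality of $B$. Since $P$ precedes $Q$, the triple is an inversion. Hence $|B\cap C|=|P|+1\le\beta$. □

We can now characterize the sequences with ratio at most $k$.

**Theorem 2.4.** *Let $a_1\ge\dots\ge a_n$ and $k$ be positive integers. The following are equivalent:*

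(i) *for each positive integer $b$, the clutter $K_{a,b}$ has no intersecting minor all of whose transversals have more than $k$ elements;*

(ii) *$a$ is $k$-superincreasing;*

(iii) *for each positive integer $b$, $\gamma(K_{a,b})<k+1$;*

(iv) *for each positive integer $b$, $\gamma(K_{a,b})\le k$.*

*Consequently $\gamma(a)=k(a)$. In particular, $\gamma(a)$ is always an integer.*

**Proof.** (i) ⇒ (ii). Suppose that (1.1) fails at $t$. Put $P=[t-k+1,t]$, $Q=[t+1,n]$ and $b=a(Q)-1$, so that $a(P)\le b$. Then $(\emptyset,P,Q)$ is an inversion of $K_{a,b}$. Delete the items outside $P\cup Q$. By Fact 2.1(b), all transversals of the resulting minor have more than $k$ elements. Every cover weighs at least $a(Q)$, and $a(P\cup Q)<2a(Q)$. So the minor is intersecting, contrary to (i).

(ii) ⇒ (iv). Suppose that some $K_{a,b}$ has an inversion $(S,P,Q)$ of size $k$, and let $t$ be the last element of $P$. Then

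$$a_{t-k+1}+\dots+a_t\le a(P)\le b-a(S)<a(Q)\le a_{t+1}+\dots+a_n,$$

contrary to (ii). So $\beta(K_{a,b})\le k$ whenever $K_{a,b}$ is nontrivial, and Lemma 2.3 applies.

(iv) ⇒ (iii) is immediate.

(iii) ⇒ (i). With unit capacities, a minor of the kind excluded in (i) has $\nu=1$ and $\tau\ge k+1$.

Finally, (iv) gives $\gamma(a)\le k(a)$. If $k(a)\ge2$, then (iii) fails for $k=k(a)-1$, so $\gamma(a)\ge k(a)$. □

For a single right-hand side, Lemma 2.3 is off by at most one.

**Theorem 2.5.** *If $K_{a,b}$ is nontrivial, then $\beta(K_{a,b})-1\le\gamma(K_{a,b})\le\beta(K_{a,b})$.*

**Proof.** Only the lower bound remains, and we may assume that $p=\beta-1\ge1$. Take an inversion $(S,P,Q)$ of size $p$ with $Q$ minimal, and let $Q'$ be $Q$ without its last element. Consider the minor on $P\cup Q'$ obtained by contracting $S$. Its right-hand side is $b'=b-a(S)$.

Both $a(P)$ and $a(Q')$ are at most $b'$, so the minor has no two disjoint covers. Its elements after the first $p-1$ dominate $Q$, so they form a cover. By Fact 2.1(a), unit capacities give $\tau\ge p$ and $\nu=1$. □

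## 3. Knapsack clutters and the ratio for the weak MFMC property

We turn to $\gamma^*$. The lower bounds come from pairing a fractional transversal with a capacity vector, as in Lehman's width–length inequality [10].

Write $u^+=\max(u,0)$. Then

$$\rho(a)=\max_{\lambda>0}\ \sum_{i=1}^n\bigl(\lambda a_i(1-\lambda a_i)\bigr)^+.\tag{3.1}$$

Indeed, for each $\lambda$ the positive terms are indexed by a final segment $[s,n]$. For each $s$, the maximum over $\lambda$ of $\sum_{i\ge s}\lambda a_i(1-\lambda a_i)$ is the quotient in the definition of $\rho$. It follows from (3.1) that $\rho$ does not increase on passing to a subsequence.

**Theorem 3.1.** *For all positive integers $a_1\ge\dots\ge a_n$, we have $\rho(a)\le\gamma^*(a)\le\rho(a)+2$.*

**Proof.** *Lower bound.* Fix $s$ and let $\sigma=a_s+\dots+a_n$. If $\sigma=1$, the corresponding quotient is $1/4$ and there is nothing to prove. Otherwise take $b=\lfloor\sigma/2\rfloor$, delete the items before $s$, and use the capacities $w_i=a_i$.

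Every transversal has capacity at least $\sigma-b\ge\sigma/2$. Every cover weighs more than $\sigma/2$, so $x_i=2a_i/\sigma$ is feasible for the covering relaxation. Hence

$$\frac{\tau}{\tau^*}\ge\frac{\sigma/2}{2\sum_{i\ge s}a_i^2/\sigma}=\frac{\sigma^2}{4\sum_{i\ge s}a_i^2}.$$

*Upper bound.* Deleting items replaces $a$ by a subsequence. By Lemma 2.2 it is therefore enough, given $b<\sigma=a_1+\dots+a_n$, to construct a random cover $C$ with $\mathbf E|C\cap B|\le\rho(a)+2$ for every minimal transversal $B$.

The function $\sum_i a_i\min(1,\lambda a_i)-1/\lambda$ is continuous for $\lambda>0$. It tends to $-\infty$ as $\lambda\to0$ and to $\sigma$ as $\lambda\to\infty$. So there is a $\lambda$ for which the vector $\pi_i=\min(1,\lambda a_i)$ satisfies

$$a\pi=b+1/\lambda .$$

Then $\pi$ lies in the polytope

$$\{x\in\mathbb R^n:\ 0\le x\le1,\ \ ax=b+1/\lambda,\ \ x_i=1\text{ whenever }\lambda a_i\ge1\}.$$

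A vertex of this polytope has at most one fractional coordinate, and the corresponding item weighs less than $1/\lambda$. Hence the coordinates equal to 1 form a cover. Writing $\pi$ as a convex combination of vertices, we obtain a random cover $C$ with $\Pr(i\in C)\le\pi_i$ for all $i$.

Let $B$ be a minimal transversal and let $j\in B$. The complement of $B-\{j\}$ is a cover, so $a(B-\{j\})<\sigma-b$. Therefore

$$\mathbf E|C\cap B|\le\pi(B)\le1+\lambda(\sigma-b)=2+\sum_i\lambda a_i(1-\pi_i).$$

The last sum is at most $\rho(a)$ by (3.1). □

This allows us to compare the two ratios.

**Corollary 3.2.** *If $k=k(a)=\gamma(a)$, then*

$$\tfrac12(k-1)<\gamma^*(a)\le\min\{k,\ \tfrac34k+2\}.$$

*The coefficients $\frac12$ and $\frac34$ are best possible.*

**Proof.** For the lower bound we may assume that $p=k-1\ge1$. There is a $t$ such that $P=[t-p+1,t]$ and $Q=[t+1,n]$ satisfy $a(P)<a(Q)$. Put $\lambda=p/(2a(Q))$, $u_i=\lambda a_i$ and $h=u_t$. Then $u(P)<u(Q)=p/2$.

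For $i\in Q$ we have $u_i(1-u_i)\ge u_i(1-h)$. For $i\in P$ we have $(u_i(1-u_i))^+\ge h(1-u_i)$. By (3.1),

$$\rho(a)\ge\tfrac p2(1-h)+h\bigl(p-u(P)\bigr)>\tfrac p2 .$$

For the upper bound, cut a final segment $[s,n]$ into consecutive blocks of $k$ items, the last one possibly shorter. Let $A_1,\dots,A_r$ be their weights. By (1.1), $A_j\ge A_{j+1}+\dots+A_r$. Since $A^2+R^2/3\ge(A+R)^2/3$ whenever $A\ge R\ge0$, backward induction gives $\sum A_j^2\ge(\sum A_j)^2/3$. By the Cauchy–Schwarz inequality, $k\sum_{i\ge s}a_i^2\ge\sum A_j^2$. Hence $\rho(a)\le3k/4$. Also $\gamma^*(a)\le\gamma(a)=k$.

For sharpness, $2k$ equal weights have $k(a)=k$ and $\rho(a)=k/2$. The sequence consisting of $k$ copies of each of $2^{r-1},\dots,2,1$ is $k$-superincreasing. It has $\rho(a)\ge\frac{3k}4\cdot\frac{2^r-1}{2^r+1}$, which tends to $3k/4$ as $r\to\infty$. Theorem 3.1 applies to both sequences. □

The additive error in Theorem 3.1 hides the behaviour of $\gamma^*$ near 1. This behaviour is governed by the size of the smallest minor $J_q$.

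**Lemma 3.3.** *A shift clutter has a minor $J_r$ with $r\le m$ if and only if it has an inversion $(S,\{i\},Q)$ with $|Q|\le m$. In particular, $q(a)$ is the least $q$ for which some $K_{a,b}$ has a $J_q$ minor.*

**Proof.** Take such an inversion with $|Q|$ minimum, and note that $|Q|\ge2$. For each $j\in Q$, the set $S\cup(Q-\{j\})$ is independent. The set $S\cup\{i,j\}$ is dependent, since otherwise $j$ could be moved from $Q$ to $S$. So contracting $S$ and keeping only $\{i\}\cup Q$ gives $J_{|Q|}$.

Conversely, $J_r$ has no member and no transversal of size one. Its first element, its other $r$ elements and the contracted set therefore give an inversion.

For the last assertion, an inversion $(S,\{i\},Q)$ of $K_{a,b}$ has $a_i<a(Q)\le a_{i+1}+\dots+a_{i+|Q|}$. If $a_t<a_{t+1}+\dots+a_{t+q}$, then $(\emptyset,\{t\},[t+1,t+q])$ is an inversion for $b=a_t$. □

**Theorem 3.4.** *Let $\mathscr L$ be a shift clutter. If it has no $J_q$ minor for any $q$, then $\gamma(\mathscr L)=1$. Otherwise let $q$ be least such that it has a $J_q$ minor. Then*

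$$\gamma^*(\mathscr L)\ge\frac{q^2}{q^2-q+1},\qquad\text{and if } q\ge3,\text{ also}\qquad \gamma^*(\mathscr L)\le\frac q{q-1}.$$

**Proof.** The first statement follows from Lemmas 3.3 and 2.3.

For the lower bound, give $J_q$ the capacities $w=(q-1,1,\dots,1)$. Then $\tau=q$. The vector $x=w/q$ is feasible for the covering relaxation and has value $(q^2-q+1)/q$.

Now let $q\ge3$. We first establish three properties of any nontrivial minor of $\mathscr L$, whose elements we number $1,\dots,n$.

(A) *If $X$ is dependent, $i\notin X$, and $Q\subseteq X$ consists of at most $q-1$ elements after $i$, then $(X-Q)\cup\{i\}$ is dependent.*

This is Lemma 3.3.

(B) *If $X$ is dependent and $i\notin X$, then $(X\cap[1,i+1])\cup\{i\}$ is dependent.*

We use downward induction on $i$. The claim is clear for $i\ge n-1$. For $i\le n-2$, we may enlarge $X$ so that it contains $[i+2,n]$. Put $X_0=X\cap[1,i-1]$.

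Suppose that $i+1\in X$. By (A), the set $X_0\cup\{i\}\cup[i+3,n]$ is dependent. By (B) for $i+1$, so is $X_0\cup\{i,i+1\}$.

Suppose that $i+1\notin X$. By (A), the set $X_0\cup\{i+1\}\cup[i+4,n]$ is dependent. By (B) for $i+2$, so is $X_0\cup\{i+1,i+2\}$. By (A) again, so is $X_0\cup\{i\}$.

(C) *If $[1,z]$ is the shortest dependent initial segment, then $\{i\}$ is a transversal for each $i\le z-2$. Hence a minimal transversal meets an independent initial segment at most once.*

Indeed, let $i\le z-2$. If $[1,n]-\{i\}$ were dependent, (B) would make $[1,i+1]$ dependent, contrary to the choice of $z$.

By Lemma 2.2, it remains to construct in every nontrivial minor a random dependent set $C$ with $\mathbf E|C\cap B|\le q/(q-1)$ for all minimal transversals $B$.

If $z=1$, take $C=\{1\}$. If $z>2$, contract $H=[1,z-2]$, make the construction in the resulting minor, and add $H$ to $C$. This suffices, because by (C) a minimal transversal either is a single element of $H$ or is a minimal transversal of the contracted clutter. So we may assume that $z=2$. If $\{1\}$ is a transversal, then $C=\{1,2\}$ meets every minimal transversal exactly once. We may thus also assume that $[2,n]$ is dependent.

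Since $\{1\}$ is independent, (A) shows that no set of at most $q-1$ elements of $[2,n]$ is dependent. In particular $n\ge q+1$. By (A), the set $\{1\}\cup[q+1,n]$ is dependent. Applying (B) to it with $i=q-1$ and with $i=q$, we find that $\{1,q-1\}$ and $\{1,q,q+1\}$ are dependent. So the following $q-1$ sets are dependent:

$$C_j=\{1,j\}\quad(2\le j\le q-1),\qquad C_q=\begin{cases}\{1,q\}&\text{if this set is dependent,}\\ \{1,q,q+1\}&\text{otherwise.}\end{cases}$$

Let $C$ be one of them, chosen uniformly. The sets $C_j-\{1\}$ partition a set $U$, which is $[2,q]$ in the first case and $[2,q+1]$ in the second. In both cases $U$ is independent. In the first case this was shown above. In the second case, if $U$ were dependent, then (A) with $i=1$ and $Q=U-\{q\}$ would make $\{1,q\}$ dependent.

Let $B$ be a minimal transversal. If $1\notin B$, then

$$\mathbf E|C\cap B|\le\frac{|U|}{q-1}\le\frac q{q-1}.$$

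If $1\in B$, then $B-\{1\}$ is a minimal transversal of the nontrivial clutter obtained by deleting 1. In that clutter $U$ is an independent initial segment, so $|B\cap U|\le1$ by (C). Hence $\mathbf E|C\cap B|\le1+1/(q-1)$. □

Lemma 3.3 and Theorem 3.4 give the following.

**Corollary 3.5.** *Let $q=q(a)$. If $q=\infty$, then $\gamma^*(a)=1$. If $q=2$, then $\gamma^*(a)\ge4/3$. If $3\le q<\infty$, then*

$$\frac{q-1}{q^2-q+1}\le\gamma^*(a)-1\le\frac1{q-1}.$$

The ratio of the two bounds is at most $7/4$, and it tends to 1 as $q$ grows. For example, the Fibonacci weights $\dots,8,5,3,2,1,1$ with $n\ge4$ have $k(a)=2$ and $q(a)=3$. So $\gamma(a)=2$ and $9/7\le\gamma^*(a)\le3/2$, whatever the number of items. Theorem 2.4 with $k=1$, Lemma 3.3 and Corollary 3.5 together contain Theorem 1.1.

Our last theorem shows that $\beta$ also controls $\gamma^*$ for a single shift clutter.

**Theorem 3.6.** *Every nontrivial shift clutter satisfies $\beta(\mathscr L)/5<\gamma^*(\mathscr L)\le\gamma(\mathscr L)\le\beta(\mathscr L)$.*

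**Proof.** By Lemma 2.3, only the first inequality needs proof, and we may assume that $p=\beta-1\ge1$. Suppose that a nontrivial minor on $m$ elements has all members of size at least $c$ and all transversals of size at least $d$. Then unit capacities and the vector $x_i=1/c$ give $\gamma^*\ge cd/m$.

Take an inversion $(S,P,Q)$ of size $p$ with $|Q|$ minimum. Let $P_1$ consist of the first $p_1=\lfloor2p/5\rfloor$ elements of $P$, and let $P_2$ consist of the other $p_2\ge3p/5$. Let $Q_1$ consist of the first $p$ elements of $Q$, and let $Q_2=Q-Q_1$. By the choice of $Q$, the triple $(S\cup P_1,Q_1,Q_2)$ is not an inversion. This leaves two cases.

*Case 1: $S\cup P_1\cup Q_1$ is dependent.* Then $(S\cup P_1,P_2,Q_1)$ is an inversion. By Fact 2.1(b) and $p\le5p_2/3$,

$$\gamma^*\ge\frac{(p_2+1)^2}{p_2+p}>\frac{3(p_2+2)}8>\frac{p+1}5 .$$

*Case 2: $S\cup P_1\cup Q_2$ is independent.* Contract $S\cup Q_2$ and keep only $P\cup Q_1$. In this minor $P_1$ is independent and $Q_1$ is dependent. By Fact 2.1(a),

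$$\gamma^*\ge\frac{(p_1+1)(p+1)}{2p}>\frac{p+1}5 .\qquad\square$$

Theorems 3.4 and 3.6 determine $\gamma^*(\mathscr L)-1$ within an absolute constant factor for every shift clutter. It has order $\beta$ if there is a $J_2$ minor, and order $1/q$ if the smallest such minor is $J_q$ with $q\ge3$.

**Remark 3.7.** The numbers $k(a)$, $\rho(a)$ and $q(a)$ are computable in polynomial time. The proofs of Lemmas 2.2 and 2.3 construct, in at most $n$ rounds, a transversal and an integer flow whose values are within a factor $k(a)$ of each other.

For a single $b$, in contrast, it is NP-hard to approximate $\gamma(K_{a,b})$ or $\gamma^*(K_{a,b})$ within $n^{1-\varepsilon}$, for any fixed $\varepsilon>0$. Given a subset sum instance with positive integers $c_1,\dots,c_m$ and target $t$, take items of weights $(2r+2)c_i$ together with $2r+1$ items of weight 1, and put $b=(2r+2)t+r$.

If the instance is feasible, the clutter of all $(r+1)$-subsets of the unit items is a minor, so $\gamma\ge\gamma^*\ge(r+1)^2/(2r+1)>r/2$. If it is infeasible, no minimal cover contains a unit item. Then all members have at most $m$ elements, and $\gamma^*\le\gamma\le m$ by Lemma 2.2. Taking $r$ to be a sufficiently large fixed power of $m$ proves the claim.
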